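\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tn}{\tilde\nu}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sbb}{\mathsf{b}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\MLA}{\mathrm{MLA}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Err}{\mathsf{Err}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\title{The Mirror Langevin Algorithm Has Nearly First-Order Bias\\ without Contraction}
\author{Claude}
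\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Mirror Langevin Algorithm (MLA) is the Euler discretization, in dual coordinates, of the Langevin dynamics for a Hessian metric. Li et al.\ (2022) proved that its Wasserstein bias at step size $h$ is $O(\sqrt h)$, provided the modified self-concordance parameter $\alpha$ of the mirror map is below the relative strong convexity parameter $m$. They asked whether ordinary self-concordance suffices, and whether the error can be measured in the Hessian metric. We answer both questions and improve the bias to $\tilde O(h)$. For a log-concave, relatively smooth target satisfying a mirror Poincar\'e inequality, and any self-concordant mirror map, MLA reaches accuracy $\epsilon$ in $\tilde O(1/\epsilon)$ steps from a warm start, in every truncated Wasserstein distance of the Hessian metric. The bound is affine invariant and has explicit polynomial dependence on the dimension. In the setting of Li et al.\ we obtain the same rate in the dual Euclidean distance $W_p$, for every $\alpha$ and every $1\le p<1+m/\alpha$. This range of $p$ is sharp.
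\end{abstract}

\section{Introduction}

Consider the task of drawing a sample from a density $\nu\propto e^{-f}$ on a convex domain $\X\subseteq\R^d$. When $\X=\R^d$, the simplest gradient method is the Unadjusted Langevin Algorithm (ULA), the Euler scheme for
\[
dX_t=-\nabla f(X_t)\,dt+\sqrt2\,dW_t .
\]
Its cost is governed by its bias. A bias of order $\sqrt h$ at step size $h$ leads to about $\epsilon^{-2}$ iterations for accuracy $\epsilon$, while a bias of order $h$ leads to about $\epsilon^{-1}$. For strongly convex $f$ with Lipschitz gradient, \citet{PW26} recently showed that the $W_2$ bias of ULA is $O(\sqrt d\,h)$.

For constrained or badly scaled targets one replaces the Euclidean metric by the Hessian of a convex function $\phi$. The resulting Mirror Langevin Dynamics (MLD) converges exponentially fast under a Poincar\'e inequality for this metric \citep{Chewi20}. Its Euler scheme is the Mirror Langevin Algorithm (MLA) of \citet{ZPFP20}, whose error bound does not tend to zero with $h$. \citet{LTVW22} obtained a bias of $O(\sqrt{dh})$ and a mixing time of $\tilde O(d/\epsilon^2)$. Their proof needs the synchronous coupling of MLD to contract, and so it assumes that the modified self-concordance parameter $\alpha$ of $\phi$ is smaller than the relative strong convexity parameter $m$ of $f$. They point out that $\alpha$ is not affine invariant and can be arbitrarily large for the log-barrier of a planar wedge. They ask for an analysis under ordinary self-concordance, under weaker conditions on $f$, and in the Wasserstein distance of the Hessian metric.

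Related work either keeps these restrictions or changes the algorithm. \citet{TCP26} treat stochastic gradients and decreasing step sizes, still with $\alpha<m$ and bias $O(\sqrt h)$. The bound of \citet{Jiang21} for MLA under self-concordance has a non-vanishing bias. \citet{AC21} and \citet{CCRZ26} assume exact simulation of the mirror Brownian motion, \citet{SWW24} add a Metropolis filter, and \citet{GV22} and \citet{CZS22} take geodesic steps. The corrected samplers among these reach high accuracy in a polylogarithmic number of steps, but they give no information on the bias of MLA. For general Euler schemes with multiplicative noise, nearly first-order Wasserstein bounds are known under uniform ellipticity and additional smoothness \citep{AJK15,PP23}. Neither is assumed here.

In this paper we show that the bias of MLA is $\tilde O(h)$, and that no contraction is needed for this. Theorem~\ref{Thm:Hess} proves it in the Hessian metric under ordinary self-concordance and a mirror Poincar\'e inequality. Theorem~\ref{Thm:Dual} proves it in the metric of \citet{LTVW22}, with the condition $\alpha<m$ replaced by a moment condition on the target that is essentially necessary. We use only two derivatives of $f$ and three of $\phi$.

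\section{Algorithm and Problem Set-Up}

\subsection{Problem set-up}

Let $\X\subseteq\R^d$ be open and convex, and let $\nu\propto e^{-f}$ be a probability density on $\X$. Let $\phi\in C^2(\X)$ be a Legendre function with $\nabla^2\phi\succ0$ such that $\nabla\phi\colon\X\to\R^d$ is a bijection. We identify $x\in\X$ with its dual point $y=\nabla\phi(x)$, and we write
\[
g(y)=\nabla f(x),\qquad H(y)=\nabla^2\phi(x)=\nabla^2\phi^*(y)^{-1},\qquad \tn=(\nabla\phi)_\#\nu ,
\]
where $\phi^*$ is the convex conjugate. We assume that $g$ and $H$ are locally Lipschitz. Conditions on their derivatives are understood almost everywhere.

\subsection{Mirror Langevin Algorithm in the dual space}

Let $A(y)\in\R^{d\times d}$ satisfy $AA^\top=H$. The {\bf Mirror Langevin Algorithm} is
\begin{equation}\label{Eq:MLA}
y_{k+1}=y_k-h\,g(y_k)+\sqrt{2h}\,A(y_k)z_k,\qquad x_k=\nabla\phi^*(y_k),
\end{equation}
with independent $z_k\sim\N(0,I)$. We denote the laws of $x_k$ and $y_k$ by $\rho_k$ and $\tilde\rho_k$, and the transition operator by $Qu(y)=\E[u(y_1)\mid y_0=y]$. The algorithm discretizes the {\bf Mirror Langevin Dynamics} $dY_t=-g(Y_t)\,dt+\sqrt2A(Y_t)\,dW_t$, whose generator is
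\[
Lu=H_{ij}u_{ij}-g_iu_i .
\]
Subscripts on scalar functions are partial derivatives in $y$, and repeated indices are summed. We write $D^ju$ for the array of $j$-th partial derivatives in $y$.

\subsection{Local norms}

A linear change of the variable $y$, together with the inverse transpose change of $x$, preserves \eqref{Eq:MLA}. At any given point we may thus choose linear coordinates in which $H=I$ at that point. We call them a \emph{normal frame}. The symbol $|\cdot|$ denotes the Euclidean or Hilbert--Schmidt norm in a normal frame, and we write $|\cdot|_y$ to specify the point. For example, $|v|_y^2=v^\top H(y)^{-1}v$ for a displacement $v$, and $|Du|^2=H_{ij}u_iu_j$. We put
\[
T=DH,\qquad F=Dg .
\]
In a normal frame $T=\nabla^3\phi=-\nabla^3\phi^*$ and $F=\nabla^2f$, so both are symmetric. Square brackets denote contraction, as in the matrix $T[v]$ or the number $T[v,v,v]$.

The Euclidean norm in the original coordinates is $\|\cdot\|$. The norm of $L^q(\tn)$ is $\|\cdot\|_q$, with tensors measured pointwise by $|\cdot|$. We write $\tn(u)=\int u\,d\tn$.

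\subsection{Wasserstein distances}

Let $d_\phi$ be the Riemannian distance of the metric $\nabla^2\phi$ on $\X$, or equivalently of $H^{-1}$ on $\R^d$. For $p\ge1$ and $R>0$ define
\[
W_{p,\phi}(\rho,\nu)^p=\inf\E\,\|\nabla\phi(x)-\nabla\phi(x')\|^p,\qquad
\mathcal W_p^R(\rho,\nu)^p=\inf\E\min\{d_\phi(x,x'),R\}^p ,
\]
where the infima run over couplings of $\rho$ and $\nu$. The distance $W_{2,\phi}$ is the one used by \citet{ZPFP20} and \citet{LTVW22}. The distance $\mathcal W_p^R$ is affine invariant. We truncate it because a Gaussian step in the dual space need not have finite moments for $d_\phi$. The level $R$ will enter the mixing time only through $\log R$.

\section{Main Result: Nearly First-Order Bias of MLA}

Our general result uses the following affine-invariant assumptions.

\begin{enumerate}
\item[{\bf (B1)}] $\phi$ is {\bf self-concordant}: there are constants $0\le S\le\sigma\le\sqrt K$ such that
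\[
|T[v,v,v]|\le S|v|^3,\qquad |T[v]|\le\sigma|v|,\qquad |T|^2\le K\qquad\text{for all }v .
\]
\item[{\bf (B2)}] $f$ is {\bf convex and relatively smooth}: $0\preceq\nabla^2f\preceq M\nabla^2\phi$.
\item[{\bf (B3)}] $\nu$ satisfies a {\bf mirror Poincar\'e inequality}: for some $0<m\le M$ and all compactly supported Lipschitz $u$, we have $m\Var_{\tn}(u)\le\|Du\|_2^2$.
\end{enumerate}

Only the first inequality in {\bf (B1)} is a restriction. Since $T$ is symmetric, it gives $|T[u,v,w]|\le S|u||v||w|$, so $\sigma=S\sqrt d$ and $K=\sigma^2d$ are always admissible. We keep $\sigma$ and $K$ because they are often smaller.

The assumptions of \citet{LTVW22} are that, for all $y,y'\in\R^d$:
\begin{enumerate}
\item[{\bf (A1)}] $\|A(y)-A(y')\|_{\HS}\le\sqrt\alpha\,\|y-y'\|$ (modified self-concordance);
\item[{\bf (A2)}] $\|g(y)-g(y')\|\le M\|y-y'\|$;
\item[{\bf (A3)}] $(g(y)-g(y'))^\top(y-y')\ge m\|y-y'\|^2$, with $m>0$;
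\end{enumerate}
and that $\alpha<m$. The first three are a special case of ours, whatever the value of $\alpha$.

\begin{lemma}\label{Lem:AB}
Assume {\bf (A1)}--{\bf (A3)} with any $\alpha>0$. Then {\bf (B1)}--{\bf (B3)} hold with the same $m$ and $M$, with $S=3\sqrt\alpha$, and with $\sigma^2=K=12\alpha d$. Moreover, $\E_{\tn}\|y\|^{\bar p}<\infty$ for $1\le\bar p<1+m/\alpha$.
\end{lemma}

Define the constants
\[
\Lambda=M+S^2,\qquad \kappa=\frac\Lambda m,\qquad \Gamma=K+\Lambda d,\qquad
C_{\MLA}=\kappa\Big(1+\frac S{\sqrt m}\Big)\sqrt{\frac{\Gamma(\Lambda+\sigma^2)}m}.
\]
We measure the initial law by $\beta=\|d\rho_0/d\nu-1\|_\infty$. A parameter $\ell$ collects the logarithmic factors. For a small constant $c>0$, we consider $k\ge1$, $h>0$ and $\ell$ such that
\begin{equation}\label{Eq:Step}
\ell\ge\max\Big\{2,\ \log\frac{(1+\beta)k}{mh}\Big\},\qquad h\le\frac c{\kappa\Gamma\ell^5},
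\end{equation}
and we set
\[
\Err_k=\beta\sqrt{\kappa/m}\;e^{-cmhk}+C_{\MLA}\,\ell^4h .
\]

\begin{theorem}\label{Thm:Hess}
Assume {\bf (B1)}--{\bf (B3)} and let $1\le p<\infty$. There are $c,C>0$, depending only on $p$, such that under \eqref{Eq:Step} the iterates of MLA satisfy
\[
\mathcal W_p^R(\rho_k,\nu)\le C\,\Err_k+Re^{-\ell}\qquad\text{for every }R>0 .
\]
\end{theorem}

Under {\bf (A3)} the map $g$ has a unique zero $y^*$. For $\bar p>1$ put
\[
\sa=\big(\E_{\tn}\|H\|_{\op}^{\bar p/2}\big)^{1/\bar p},\qquad
\sbb=\big(\E_{\tn}\|y-y^*\|^{\bar p}\big)^{1/\bar p}+\frac{\|A(y^*)\|_{\HS}}{\sqrt m}.
\]
By {\bf (A1)}, both are finite when $\tn$ has a finite moment of order $\bar p$.

\begin{theorem}\label{Thm:Dual}
Assume {\bf (A1)}--{\bf (A3)} with any $\alpha>0$. Let $1\le p<\bar p$ and suppose $\E_{\tn}\|y\|^{\bar p}<\infty$, which is automatic if $\bar p<1+m/\alpha$. There are $c,C>0$, depending only on $p$ and $\bar p$, such that if \eqref{Eq:Step} holds and $\ell\ge(m+\alpha)hk$, then
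\[
W_{p,\phi}(\rho_k,\nu)\le C\big(\sa\,\Err_k+\sbb\,e^{-\ell}\big).
\]
\end{theorem}

Condition \eqref{Eq:Step} gives $e^{-\ell}\le mh$, so the last term in each theorem is also of first order. The proofs are in Section~\ref{Sec:ProofMain}. Tuning the step size gives the following mixing times, where $\tilde O$ hides powers of logarithms of the parameters, including $1+\beta$, $R$ and $\sbb$.

\begin{corollary}\label{Cor:Mix}
In the setting of Theorem~\ref{Thm:Hess}, MLA with a suitable step size reaches $\mathcal W_p^R(\rho_k,\nu)\le\epsilon$ in
\[
k=\tilde O\Big(\frac{\kappa\Gamma}m+\frac{C_{\MLA}}{m\epsilon}\Big)
\]
iterations. In the setting of Theorem~\ref{Thm:Dual}, it reaches $W_{p,\phi}(\rho_k,\nu)\le\epsilon$ in
$\tilde O\big((1+\frac\alpha m)^5(\frac{\kappa\Gamma}m+\frac{\sa\,C_{\MLA}}{m\epsilon})\big)$ iterations.
\end{corollary}

When $\alpha<m$ the bound holds for all times and all initial laws.

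\begin{corollary}\label{Cor:All}
Assume {\bf (A1)}--{\bf (A3)} with $\alpha<m$, and fix $2<\bar p<1+m/\alpha$. Let $h\le1/m$ and $\ell=\frac{6m}{m-\alpha}+2\log\frac1{mh}$. If $h\le c/(\kappa\Gamma\ell^5)$, then for every $\rho_0$ and every $k\ge0$,
\[
W_{2,\phi}(\rho_k,\nu)\le e^{-(m-\alpha)hk/2}\,W_{2,\phi}(\rho_0,\nu)+C\big(\sa\,C_{\MLA}\ell^4+m\sbb\big)h ,
\]
where $c$ and $C$ depend only on $\bar p$.
\end{corollary}

\subsection{Discussion of result}

Theorem~3.1 of \citet{LTVW22} has the form of Corollary~\ref{Cor:All} with a bias of order $\sqrt h$. Theorem~\ref{Thm:Dual} improves the order and also removes the hypothesis $\alpha<m$. It applies to $W_{1,\phi}$ for every $\alpha$, and to $W_{2,\phi}$ for every $\alpha$ once $\tn$ has a moment of order above two. The range $p<1+m/\alpha$ cannot be enlarged in general. In Appendix~\ref{App:Ex} we give, for each $\alpha$, a target for which $W_{p,\phi}(\rho_k,\nu)=\infty$ at $p=1+m/\alpha$.

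Theorem~\ref{Thm:Hess} needs neither modified self-concordance nor strong convexity. In particular, it allows $f=0$ on a bounded polytope, with $m$ the constant in {\bf (B3)}. If $m$, $M$ and $S$ are of order one, it gives the following bounds from a warm start.
\begin{center}
\begin{tabular}{lcccc}
\hline
Mirror map & $\sigma^2$ & $K$ & Bias & Mixing time\\ \hline
self-concordant & $O(d)$ & $O(d^2)$ & $\tilde O(d^{3/2}h)$ & $\tilde O(d^2+d^{3/2}/\epsilon)$\\
{\bf (A1)} with $\alpha=O(1)$ & $O(d)$ & $O(d)$ & $\tilde O(dh)$ & $\tilde O(d+d/\epsilon)$\\
strongly self-concordant & $O(1)$ & $O(d)$ & $\tilde O(\sqrt d\,h)$ & $\tilde O(d+\sqrt d/\epsilon)$\\ \hline
\end{tabular}
\end{center}
The first row includes the Newton Langevin algorithm, where $\phi=f$. The last row is the class of \citet{LLV20} and includes the log-barrier of every bounded polytope. A Gaussian target shows that the order $h$ in all rows, and the factor $\sqrt d$ in the last row, are optimal up to logarithms.

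These gains have a price. Our largest step size decreases with $d$, whereas that of \citet{LTVW22} does not, and the operator-norm moment $\sa$ may grow with $d$. So for $\alpha<m$ their bound can be the better one at low accuracy. Outside Corollary~\ref{Cor:All}, the parameter $\ell$ grows with $k$. We therefore control the iterates up to and beyond the mixing time, but we make no claim about the limit $k\to\infty$ at fixed $h$. Finally, every bounded density with compact support in $\X$ has $\beta<\infty$, but $\log\beta$ can be of order $d$. In that case the rate $\tilde O(1/\epsilon)$ persists with a higher power of $d$.

\section{Proof of main result}

We compare MLA and MLD through their action on test functions, using the telescoping sum of classical weak error analysis \citep{TT90}. That analysis uses pointwise bounds on four derivatives of the semigroup, which are unavailable here. We use $L^q(\tn)$ bounds on three derivatives. They give a one-step error of order $h^{3/2}$, and we show that its $\tn$-average has order $h^2$. We also show that the one-step errors on rough functions sum to $\tilde O(\sqrt h)$. The difference between averaging over $\tn$ and over the iterates is then a product of two errors of order $\sqrt h$.

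Throughout, $q\in(1,2]$ is fixed, $q'=q/(q-1)$, and $\gamma=m/(2q')$. The symbol $\lesssim$ hides constants that depend only on $q$ and on the other fixed exponents in the statement at hand. We assume {\bf (B1)}--{\bf (B3)}. The lemmas are proved in Appendix~\ref{App:Proofs}.

\subsection{A review of the analytic tools}\label{Sec:Tools}

\paragraph{Self-concordance.}
Both $\phi$ and $\phi^*$ are self-concordant with parameter $S$. We use the standard consequences \citep[Section~2.1]{NN94}. If $S|y'-y|_y\le1$, then the norms $|\cdot|_y$ and $|\cdot|_{y'}$ on vectors agree within a factor $2$. Likewise, the ellipsoid of radius $1/S$ around $x$ in the norm of $\nabla^2\phi(x)$ lies in $\X$, and $\nabla^2\phi\preceq4\nabla^2\phi(x)$ on it. It follows that $d_\phi$ is complete. Taking functions of the distance to a point, we get compactly supported Lipschitz \emph{cutoffs} $0\le\zeta\le1$ with $\zeta\uparrow1$ and $\|D\zeta\|_\infty\to0$.

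\paragraph{The semigroup.}
Let $P_s=e^{sL}$ be the symmetric Markov semigroup of the Dirichlet form $\|Du\|_2^2$ on $L^2(\tn)$. Let $\cA$ be the class of bounded, locally Lipschitz $u$ with $\|Du\|_2<\infty$. The cutoffs show that $\cA$ lies in the form domain. Symmetric Markov semigroups are analytic on $L^r$ for $1<r<\infty$, with constants depending only on $r$ \citep[Chapter~III]{Stein70}. Together with {\bf (B3)} and Riesz--Thorin interpolation, this gives, for $r\in\{q,q'\}$ and $j\le2$,
\begin{equation}\label{Eq:Stein}
\|L^jP_sw\|_r\lesssim s^{-j}\|w\|_r,\qquad \|P_sw-\tn(w)\|_r\le2e^{-4\gamma s}\|w\|_r .
\end{equation}
Suppose $w\in\bigcap_{r<\infty}L^r(\tn)$. The coefficients of $L$ are locally Lipschitz, so interior elliptic regularity \citep[Theorems~8.8 and~9.19]{GT01} shows that $s\mapsto P_sw$ is smooth on $(0,\infty)$ with values in $W^{3,r}_{\rm loc}$ for every $r<\infty$. In particular it takes values in $C^2$.

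\paragraph{From test functions to transport.}
Dual Sobolev norms control Wasserstein distances; see \citet{Peyre18} and \citet[Proposition~3]{LZ19}. The known Hopf--Lax proof tolerates an additive error if the cost is truncated.

\begin{lemma}\label{Lem:Transport}
Equip $\R^d$ with either the Euclidean metric or the metric $H^{-1}$, and let $\dist$ and $|\nabla\psi|_*$ be the corresponding distance and gradient norm. Let $p>1$ and $p'=p/(p-1)$. Suppose a probability density $\tilde\rho$ satisfies
\[
|\tilde\rho(\psi)-\tn(\psi)|\le\varepsilon\,\big\||\nabla\psi|_*\big\|_{p'}+\eta\|\psi\|_\infty
\]
for all bounded Lipschitz $\psi$. Then for each $R>0$ some coupling of $\tilde\rho$ and $\tn$ has $\E\min\{\dist,R\}^p\le(p\varepsilon)^p+\eta R^p$.
\end{lemma}

\subsection{Application to MLA}

\subsubsection{Smoothing by the Mirror Langevin Dynamics}

Put $\lambda_s=s^{-1/2}+\sqrt\Lambda$, and define the seminorms
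\[
\sN_2(u)=\|D^2u\|_q+\sqrt\Lambda\,\|Du\|_q,\qquad \sN_3(u)=\|D^3u\|_q+(\sigma+\sqrt\Lambda)\,\sN_2(u).
\]
The next lemma uses no curvature bound, which would involve the fourth derivative of $\phi$.

\begin{lemma}\label{Lem:Smooth}
For $s>0$, $w\in\bigcap_{r<\infty}L^r(\tn)$ and $\psi\in\cA$, we have $\|DP_sw\|_q\lesssim s^{-1/2}\|w\|_q$ and
\begin{align}
\sN_2(P_sw)&\lesssim s^{-1/2}\lambda_s\,e^{-2\gamma s}\|w\|_q,\label{Eq:N2}\\
\sN_3(P_sw)&\lesssim s^{-1/2}\lambda_s(\lambda_s+\sigma)\,e^{-2\gamma s}\|w\|_q,\label{Eq:N3}\\
\|LP_s\psi\|_q&\lesssim(s^{-1/2}+S)\,e^{-2\gamma s}\|D\psi\|_q.\label{Eq:Rev}
\end{align}
\end{lemma}

Let $\Theta=\sqrt\kappa\,(1+S/\sqrt m)\sqrt{(\Lambda+\sigma^2)/m}$, so that $\Theta\ge1$ and $C_{\MLA}=\sqrt{\kappa\Gamma}\,\Theta$.

\begin{lemma}\label{Lem:Int}
For $\psi\in\cA$, $t>0$ and $0<h\le1/m$,
\begin{align}
\|P_t\psi-\tn(\psi)\|_q&\lesssim\sqrt{\kappa/m}\;e^{-2\gamma t}\|D\psi\|_q,\label{Eq:I0}\\
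\sN_2(P_t\psi)&\lesssim\big(t^{-1/2}+\Lambda/\sqrt m\big)e^{-2\gamma t}\|D\psi\|_q,\label{Eq:I2}\\
\int_h^\infty\sN_3(P_t\psi)\,dt&\lesssim\Big(\log\frac1{mh}+\Theta\Big)\|D\psi\|_q.\label{Eq:I3}
\end{align}
\end{lemma}

\subsubsection{Local errors of the Mirror Langevin Algorithm}

Let $\Delta=Q-P_h$ be the one-step error operator. For $\ell\ge2$ put
\begin{equation}\label{Eq:delta}
\delta=\ell^{3/2}\sqrt{h\Gamma},\qquad \eta=(mh)^{-1/2}e^{-\ell/(2q')}.
\end{equation}

\begin{lemma}\label{Lem:Local}
Suppose $\delta$ is below a small absolute constant and $\eta\le1$. Then for $u\in\cA$,
\begin{align}
\|\Delta u\|_q&\lesssim\delta\int_0^h\sN_2(P_su)\,ds+\eta\|u\|_\infty,\label{Eq:L1}\\
\|\Delta u\|_q&\lesssim\sqrt h\int_0^h\sN_3(P_su)\,ds+\eta\|u\|_\infty,\label{Eq:L2}\\
|\tn(\Delta u)|&\lesssim\delta\sqrt h\int_0^h\sN_3(P_su)\,ds+\eta\|u\|_\infty.\label{Eq:L3}
\end{align}
Moreover, for bounded measurable $w$ we have $\Delta w\in\cA$ and $\sqrt h\,\|D\Delta w\|_2\lesssim\|w\|_\infty$.
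\end{lemma}

\subsubsection{Global error}

\begin{proposition}\label{Prop:Global}
Fix $n_*\ge1$. If \eqref{Eq:Step} holds with $c=c(q,n_*)$ small enough, then every bounded, locally Lipschitz $\psi$ satisfies
\[
|\tilde\rho_k(\psi)-\tn(\psi)|\le C(q,n_*)\,\Err_k\|D\psi\|_q+e^{-n_*\ell}\|\psi\|_\infty .
\]
\end{proposition}

\begin{proof}
After multiplying by cutoffs and scaling, we may assume $\psi\in\cA$ and $\|\psi\|_\infty=1$. Define $\delta$ and $\eta$ by \eqref{Eq:delta} with $C_0\ell$ in place of $\ell$, where $C_0=C_0(q,n_*)$ is large. By \eqref{Eq:Step},
\begin{equation}\label{Eq:Small}
(1+\beta)k^2\eta\le e^{3\ell-C_0\ell/(2q')},\qquad \delta(\ell+\sqrt\kappa)\lesssim\sqrt c,\qquad \Lambda/\sqrt m\le h^{-1/2}.
\end{equation}
We choose $c$ small after $C_0$, so that Lemma~\ref{Lem:Local} applies. The constants in front of $\eta$ below do not depend on $C_0$.

\emph{Step 1: stability.} Put $w_n=\Delta Q^n\psi$, $\mathsf x_n=\|w_n\|_q$ and $\mathsf z_n=\|\Delta P_{nh}\psi\|_q$. Since $Q$ is Markov, $\|w_n\|_\infty\le2$, and Lemma~\ref{Lem:Local} gives $\sqrt h\|Dw_n\|_q\lesssim1$. By \eqref{Eq:L1} and \eqref{Eq:N2},
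\[
\|\Delta P_{nh}w_j\|_q\le\theta_n\mathsf x_j+C\eta,\qquad
\theta_n=C\delta\int_{\max\{nh,\eta^2h\}}^{(n+1)h}s^{-1/2}\lambda_se^{-2\gamma s}\,ds .
\]
For $n=0$ we have bounded the integral over $[0,\eta^2h]$ by $C\eta\sqrt h\|Dw_j\|_q\lesssim\eta$, using \eqref{Eq:I2} and \eqref{Eq:Small}. The coefficients satisfy
\[
\theta:=\sum_{n\ge0}e^{\gamma h(n+1)}\theta_n\lesssim\delta\int_{\eta^2h}^\infty\Big(\frac1s+\sqrt{\frac\Lambda s}\Big)e^{-\gamma s}ds\lesssim\delta(\ell+\sqrt\kappa),
\]
so $\theta\le1/2$ for small $c$. Applying $\Delta$ to the telescoping identity
\begin{equation}\label{Eq:Tele}
Q^n\psi=P_{nh}\psi+\sum_{j<n}P_{(n-1-j)h}\,w_j
\end{equation}
gives
\begin{equation}\label{Eq:Rec}
\|w_n-\Delta P_{nh}\psi\|_q\le\sum_{j<n}\theta_{n-1-j}\mathsf x_j+Cn\eta .
\end{equation}
Sum over $n<k$, with weights $1$ or $e^{\gamma hn}$, and absorb the convolution using $\theta\le1/2$:
\begin{equation}\label{Eq:Stab}
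\sum_{n<k}\mathsf x_n\le2\sum_{n<k}\mathsf z_n+Ck^2\eta,\qquad
\sum_{n<k}e^{\gamma hn}\mathsf x_n\le2\sum_{n<k}e^{\gamma hn}\mathsf z_n+Ce^{\gamma hk}k^2\eta .
\end{equation}

\emph{Step 2: bias.} Integrating \eqref{Eq:Tele} gives $\tn(Q^k\psi)-\tn(\psi)=\sum_{n<k}\tn(w_n)$. By \eqref{Eq:Rec} and \eqref{Eq:Stab},
\[
|\tn(Q^k\psi)-\tn(\psi)|\le\sum_{n<k}\big(|\tn(\Delta P_{nh}\psi)|+2\theta\mathsf z_n\big)+Ck^2\eta .
\]
The term $n=0$ is at most $2\mathsf z_0\lesssim\delta\sqrt h\|D\psi\|_q+\eta$, by \eqref{Eq:L1} and \eqref{Eq:I2}. For $n\ge1$ we use \eqref{Eq:L2} and \eqref{Eq:L3}, and we sum with \eqref{Eq:I3}. This yields
\begin{align*}
|\tn(Q^k\psi)-\tn(\psi)|&\lesssim\delta(\ell+\sqrt\kappa)\sqrt h\,(\ell+\Theta)\|D\psi\|_q+k^2\eta\\
&\lesssim C_{\MLA}\ell^4h\,\|D\psi\|_q+k^2\eta .
\end{align*}

\emph{Step 3: the initial law.} By \eqref{Eq:L1}, \eqref{Eq:I2} and $\delta\sqrt\kappa\lesssim1$,
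\[
\sum_{n<k}e^{\gamma hn}\mathsf z_n\lesssim\frac{\delta\kappa}{\sqrt m}\|D\psi\|_q+e^{\gamma hk}k\eta\lesssim\sqrt{\kappa/m}\,\|D\psi\|_q+e^{\gamma hk}k\eta .
\]
Subtract the means in \eqref{Eq:Tele}, and use \eqref{Eq:I0}, \eqref{Eq:Stein} and \eqref{Eq:Stab}:
\[
\|Q^k\psi-\tn(Q^k\psi)\|_q\lesssim\sqrt{\kappa/m}\;e^{-\gamma hk}\|D\psi\|_q+k^2\eta .
\]
The quantity $|\tilde\rho_k(\psi)-\tn(Q^k\psi)|$ is at most $\beta$ times the left side. Adding Step~2 proves the claim, because \eqref{Eq:Small} gives $C(1+\beta)k^2\eta\le e^{-n_*\ell}$ for large $C_0$.
\end{proof}

\subsection{Proof of Theorems~\ref{Thm:Hess} and~\ref{Thm:Dual}: Convergence rate of MLA}\label{Sec:ProofMain}

\begin{proof}[Proof of Theorem~\ref{Thm:Hess}]
The distance increases with $p$, so we may assume $p\ge2$. Apply Proposition~\ref{Prop:Global} with $q=p'$ and $n_*=p$, and then Lemma~\ref{Lem:Transport} for the metric $H^{-1}$.
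\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Dual}]
By Lemma~\ref{Lem:AB}, Proposition~\ref{Prop:Global} applies. Increasing $p$ if necessary, we assume $1<p<\bar p$. Define $q_0>1$ by $1/q_0=1/\bar p+1/p'$, and let $q=\min\{2,q_0\}$. Let $\|\nabla\psi\|$ be the Euclidean gradient norm. Since $|D\psi|\le\|H\|_{\op}^{1/2}\|\nabla\psi\|$, H\"older's inequality gives $\|D\psi\|_q\le\sa\,\big\|\,\|\nabla\psi\|\,\big\|_{p'}$. Proposition~\ref{Prop:Global} and the Euclidean case of Lemma~\ref{Lem:Transport} give a coupling of $y_k$ with $\bar y\sim\tn$ such that
\begin{equation}\label{Eq:Trunc}
\big(\E\min\{\|y_k-\bar y\|,R\}^p\big)^{1/p}\lesssim\sa\,\Err_k+Re^{-n_*\ell/p}.
\end{equation}

A crude moment bound removes the truncation. Let $V(y)=\|y-y^*\|^2+\|A(y^*)\|_{\HS}^2/m$. By {\bf (A1)}, $\|A\|_{\HS}^2\le2(m+\alpha)V$. Condition \eqref{Eq:Step} implies $h\le m/M^2$, so $\|y-y^*-hg(y)\|\le\|y-y^*\|$ by {\bf (A2)} and {\bf (A3)}. For $n=\max\{2,\bar p\}$ and any vector $v$, Gaussian hypercontractivity gives
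\[
\big(\E\|v+\sqrt{2h}Az\|^n\big)^{2/n}\le\|v\|^2+2h(n-1)\|A\|_{\HS}^2 .
\]
Hence $Q(V^{\bar p/2})\le(1+4n(m+\alpha)h)^{\bar p/2}V^{\bar p/2}$. Since $\tilde\rho_0\le e^\ell\tn$ and $(m+\alpha)hk\le\ell$, we obtain $(\E\|y_k-\bar y\|^{\bar p})^{1/\bar p}\le\sbb e^{C_1\ell}$ with $C_1=C_1(\bar p)$. Take $R=\sbb e^{C_2\ell}$ with $C_2=(C_1\bar p+p)/(\bar p-p)$. Then
\[
\E\big[\|y_k-\bar y\|^p\,\mathbf 1\{\|y_k-\bar y\|>R\}\big]\le R^{p-\bar p}(\sbb e^{C_1\ell})^{\bar p}=(\sbb e^{-\ell})^p .
\]
Choosing $n_*=p(C_2+1)$ in \eqref{Eq:Trunc} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:Mix}]
Let $\epsilon'=\epsilon$ in the first case and $\epsilon'=\epsilon/\sa$ in the second. With $c'$ small and $C'$ large, take
\[
h=c'\min\Big\{\frac1{\kappa\Gamma\ell^5},\frac{\epsilon'}{C_{\MLA}\ell^4}\Big\},\qquad
k=\Big\lceil\frac{C'}{mh}\log\Big(2+\frac{\beta\sqrt{\kappa/m}}{\epsilon'}\Big)\Big\rceil .
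\]
The lower bound on $\ell$ in \eqref{Eq:Step} is then $O(\log\ell)$ plus logarithms of the parameters. So a logarithmic $\ell$ satisfies it, and also makes $Re^{-\ell}$ or $C\sbb e^{-\ell}$ at most $\epsilon/2$. In the second case we multiply $\ell$ by $1+\alpha/m$ to ensure $\ell\ge(m+\alpha)hk$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:All}]
The hypotheses give $h\le(m-\alpha)/M^2$. One step of \eqref{Eq:MLA} with common noise multiplies the mean squared distance by at most $1-2(m-\alpha)h+M^2h^2\le e^{-(m-\alpha)h}$. It therefore suffices to bound $\mathsf w_k=W_{2,\phi}(\rho_k,\nu)$ when $\rho_0=\nu$. Let $k_0=\lceil2/((m-\alpha)h)\rceil$. Theorem~\ref{Thm:Dual} applies with $\beta=0$ and the stated $\ell$ to all $k\le k_0$, and gives $\mathsf w_k\le C(\sa C_{\MLA}\ell^4+m\sbb)h$ there. The contraction gives $\mathsf w_{k+k_0}\le e^{-1}\mathsf w_k+\mathsf w_{k_0}$, which extends the bound to all $k$.
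\end{proof}

\section{Discussion}

The threshold $\alpha<m$ marks where the synchronous coupling is guaranteed to contract and where $\tn$ is guaranteed a second moment. Our results show that MLA remains accurate beyond it, at nearly the first order known for ULA.

Several questions remain. We do not know whether the logarithms can be removed, or whether the factor $\sigma$ in $C_{\MLA}$ is necessary. The step size restriction $h\lesssim1/\Gamma$ comes from a change of measure, and removing it would give a mixing time of $\tilde O(\sqrt d/\epsilon)$ for log-barriers. It would also be useful to control the limit $k\to\infty$ without contraction, and to obtain the same powers of $d$ from a cold start.

\appendix

\section{Proofs of Lemmas}\label{App:Proofs}

\subsection{Proof of Lemma~\ref{Lem:AB}: Consequences of modified self-concordance}

A bound $\sigma^2=O(\alpha d)$ appears in \citet[Proposition~2.1]{WWZ26}. We need the same bound for $K$, and a bound for $S$ that is free of $d$.

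\paragraph{Self-concordance.}
Fix a point where $A$ is differentiable. After constant rotations of $y$ and of the noise, we may assume $A=\mathrm{diag}(1/\omega_i)$ there, with $\omega_i>0$. Let $B_{kij}=\partial_kA_{ij}$. Differentiating $H=AA^\top$ and rescaling to a normal frame gives, with no summation,
\[
T_{kij}=\frac{\omega_iB_{kij}+\omega_jB_{kji}}{\omega_k}.
\]
Since $T$ is symmetric, $|T|^2$ is at most three times the sum over the triples with $\omega_k\ge\omega_i,\omega_j$. Hence $|T|^2\le12\sum B_{kij}^2\le12\alpha d$.

Next put $v^s_i=e^{-s\omega_i^2}v_i$ and $w_i^s=\omega_iv_i^s$. By symmetry again,
\[
T[v,v,v]=3\sum_{i,j,k}\frac{\omega_k^2\,T_{kij}v_iv_jv_k}{\omega_i^2+\omega_j^2+\omega_k^2}
=6\int_0^\infty\sum_{i,j,k}B_{kij}\,w_k^sw_i^sv_j^s\,ds .
\]
By {\bf (A1)} the absolute value is at most $6\sqrt\alpha\,|v|\int_0^\infty|w^s|^2ds=3\sqrt\alpha\,|v|^3$.

\paragraph{Smoothness and Poincar\'e inequality.}
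The Jacobian of $g$ is $\nabla^2f\,(\nabla^2\phi)^{-1}$. Its eigenvalues are real, and they lie in $[m,M]$ by {\bf (A2)} and {\bf (A3)}. So $m\nabla^2\phi\preceq\nabla^2f\preceq M\nabla^2\phi$. This gives {\bf (B2)}. It also gives {\bf (B3)}, by the inequality $\Var_\nu(u)\le\E_\nu[\nabla u^\top(\nabla^2f)^{-1}\nabla u]$ of \citet{BL76}. (If $f$ is not $C^2$, mollify $f$ and $\phi$ on compact convex subsets of $\X$ and pass to the limit.)

\paragraph{Moments.}
We may assume $\bar p>1$, $y^*=0$ and $\inf f=0$. Choose $\alpha'>\alpha$ such that $\vartheta=1-(\bar p-1)\alpha'/m>0$. By {\bf (A1)} there is $r_0>0$ with $\|H(y)\|_{\op}\le\alpha'\|y\|^2$ for $\|y\|\ge r_0$. The flow $\dot y=-H(y)y$, which reads $\dot x=-y$ in primal coordinates, drives $\|y\|$ monotonically to $0$. While $\|y\|\ge r_0$,
\[
-\frac d{dt}\log\|y\|\le\alpha'\|y\|^2\le\frac{\alpha'}m\,g(y)^\top y=-\frac{\alpha'}m\frac d{dt}f(x).
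\]
Integrating gives $\|y\|\le r_0e^{\alpha'f(x)/m}$ at every point. Also $m\|y\|\le\|\nabla f(x)\|$. Therefore
\[
\int_\X\|y\|^{\bar p}e^{-f}dx\le\frac{r_0^{\bar p-1}}{m\vartheta}\sum_i\int_\X|\partial_{x_i}e^{-\vartheta f}|\,dx .
\]
The function $e^{-\vartheta f}$ is unimodal on each line, so its variation on the line is at most twice its supremum there. An integrable log-concave function decays exponentially, so these suprema are integrable over the other $d-1$ coordinates. \qed

\subsection{Proof of Lemma~\ref{Lem:Transport}: From test functions to transport}

For bounded Lipschitz $\psi$ let $\psi_t(y)=\inf_z\{\psi(z)+\dist(y,z)^p/(pt^{p-1})\}$ and $\psi_0=\psi$. This function is Lipschitz in $(t,y)$, satisfies $\|\psi_t\|_\infty\le\|\psi\|_\infty$, and obeys $\partial_t\psi_t\le-|\nabla\psi_t|_*^{p'}/p'$ almost everywhere \citep[Section~3]{AGS13}. The Kantorovich potentials for the cost $\min\{\dist,R\}^p/p$ are Lipschitz, have oscillation at most $R^p/p$, and have cost transform at most $\psi_1$. So it suffices to bound $\tilde\rho(\psi_1)-\tn(\psi)$ when $\|\psi\|_\infty\le R^p/p$.

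Let $\mu_t=\tilde\rho+(1-t)^p(\tn-\tilde\rho)$, so that $\mu_t\ge(1-t)^p\tn$. With $G_t=(1-t)^{p-1}\||\nabla\psi_t|_*\|_{p'}$, the hypothesis and Young's inequality give
\[
\frac d{dt}\mu_t(\psi_t)\le p\varepsilon G_t-\frac{G_t^{p'}}{p'}+(1-t)^{p-1}\eta R^p\le\frac{(p\varepsilon)^p}p+(1-t)^{p-1}\eta R^p .
\]
Integrating over $[0,1]$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{Lem:Smooth}: Smoothing estimates}

Integrals in this proof are with respect to $\tn$, and integrands are written in a normal frame. The weights with exponent $q-2$ follow \citet{Stein70} and \citet{CD03}. Step~4 is in the spirit of the interpolation inequalities of \citet{GP15}.

For a vector field $V$ put $\dv V=H_{ij}\partial_iV_j-g_jV_j$. In primal coordinates this is $e^f\nabla\cdot(e^{-f}V)$. Thus $Lu=\dv Du$ and $\int w\dv V=-\int\langle Dw,V\rangle$. Integrating by parts twice in primal coordinates gives the classical identity
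\begin{equation}\label{Eq:Bochner}
\int\dv V\,\dv W=\int\big(\partial_iV_j\,\partial_jW_i+F[V,W]\big),
\end{equation}
which \citet{WWZ26} also use for Hessian metrics. By approximation it holds for $V,W\in W^{1,2}_{\rm loc}$ when $W$ has compact support. Take $V=Du$ and $W=\omega Du$ with a compactly supported weight $\omega\ge0$. Since $F\succeq0$,
\begin{equation}\label{Eq:B2}
\int\big(\omega|D^2u|^2+D^2u[Du,D\omega]\big)\le\int Lu\,\big(\omega Lu+\langle D\omega,Du\rangle\big)=-\int\omega\langle DLu,Du\rangle .
\end{equation}
For $J=(\varepsilon^2+|Du|^2)^{1/2}$ with $\varepsilon>0$ we have
\begin{equation}\label{Eq:DJ}
J\,DJ=D^2u[Du]+\tfrac12T[Du,Du],\qquad |DJ|\le|D^2u|+SJ .
\end{equation}
It suffices to prove the bounds on $P_sw$ without the exponential factor. That factor follows by applying them at time $s/2$ to $P_{s/2}w-\tn(w)$ and using \eqref{Eq:Stein}. In Steps 1--3 we take $u=P_sw$ with $\|w\|_q=1$.

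\paragraph{Step 1: first derivatives.}
Let $J_0=(1+u^2)^{1/2}$. Testing $Lu$ against $uJ_0^{q-2}$ gives
\[
(q-1)\int J_0^{q-2}|Du|^2\le\|J_0\|_q^{q-1}\|Lu\|_q\lesssim1/s .
\]
For any tensor $Y$ and positive function $J$, H\"older's inequality gives
\begin{equation}\label{Eq:Holder}
\|Y\|_q^2\le\|J\|_q^{2-q}\int J^{q-2}|Y|^2 .
\end{equation}
Hence $\|Du\|_q\lesssim s^{-1/2}$. Writing $L^ju=P_{s/2}L^jP_{s/2}w$, we get $\|DL^ju\|_q\lesssim s^{-j-1/2}$ for $j\le2$.

\paragraph{Step 2: second derivatives.}
Use \eqref{Eq:B2} with $\omega=\zeta^2J^{q-2}$, where $\zeta$ is a cutoff. By \eqref{Eq:DJ},
\[
D^2u[Du,D\omega]\ge-(2-q)\omega|D^2u|^2-S\omega J|D^2u|-2\zeta|D\zeta|J^{q-1}|D^2u| .
\]
Since $2-q<1$, Young's inequality lets us absorb the terms containing $D^2u$. Letting $\zeta\uparrow1$ and using \eqref{Eq:DJ} again,
\begin{equation}\label{Eq:Second}
\int J^{q-2}\big(|D^2u|^2+|DJ|^2\big)\lesssim\|J\|_q^{q-1}\|DLu\|_q+S^2\|J\|_q^q .
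\end{equation}
With $\varepsilon=s^{-1/2}$, Step~1 and \eqref{Eq:Holder} give $\|D^2u\|_q\lesssim s^{-1/2}\lambda_s$. This proves \eqref{Eq:N2}.

\paragraph{Step 3: third derivatives.}
Let $Z_k=Lu_k$. Differentiating $Lu$ gives $Z=DLu+G$, where
\begin{equation}\label{Eq:G}
G_k=-T_{kij}u_{ij}+F_{kj}u_j,\qquad |G|\le\sigma|D^2u|+M|Du| .
\end{equation}
Apply \eqref{Eq:Bochner} to $V=Du_k$ and $W=\omega H_{kl}Du_l$, and sum over $k$. In a normal frame,
\[
\dv W=\omega Z_k+\omega_iu_{ik}+\omega T_{ikl}u_{il},\qquad
\partial_jW_i=\omega u_{ijk}+\omega_ju_{ik}+\omega T_{jkl}u_{il}.
\]
The term containing $F$ is nonnegative, so
\begin{equation}\label{Eq:B3}
\int\big(\omega|D^3u|^2+\omega_ju_{ijk}u_{ik}\big)\le\int\Big(\omega|Z|^2+|Z||D^2u||D\omega|+\sigma\omega|D^2u|\big(|Z|+|D^3u|\big)\Big).
\end{equation}
Now set $\varepsilon=s^{-1/2}\lambda_s$ and
\[
J_1=(\varepsilon^2+s|DLu|^2)^{1/2},\qquad J_2=(\varepsilon^2+\Lambda|Du|^2)^{1/2},\qquad J_3=\big(|D^2u|^2+J_1^2+J_2^2\big)^{1/2}.
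\]
Steps 1 and 2 give $\|J_3\|_q\lesssim\varepsilon$, and \eqref{Eq:G} gives $|Z|\le(\lambda_s+\sigma)J_3$. Applying \eqref{Eq:Second} to $\sqrt s\,Lu$ and to $\sqrt\Lambda\,u$ gives
\begin{equation}\label{Eq:J12}
\int J_i^{q-2}|DJ_i|^2\lesssim\lambda_s^2\varepsilon^q,\qquad i=1,2 .
\end{equation}
Differentiating $J_3^2$, including the metric in $|D^2u|^2$, we find
\[
\partial_jJ_3=\frac{u_{ijk}u_{ik}}{J_3}+Y_j,\qquad |Y|\le SJ_3+|DJ_1|+|DJ_2| .
\]
For $\omega=\zeta^2J_3^{q-2}$ it follows that
\begin{align*}
\omega_ju_{ijk}u_{ik}&\ge-(2-q)\omega|D^3u|^2-\big(\omega|Y|+2\zeta|D\zeta|J_3^{q-1}\big)|D^3u|,\\
|D^2u||D\omega|&\le\omega\big(|D^3u|+|Y|\big)+2\zeta|D\zeta|J_3^{q-1}.
\end{align*}
Insert these in \eqref{Eq:B3}, absorb by Young's inequality, and let $\zeta\uparrow1$. Using \eqref{Eq:J12} and $J_3^{q-2}\le J_i^{q-2}$, we get
\[
\int J_3^{q-2}|D^3u|^2\lesssim\int J_3^{q-2}\big(|Z|^2+\sigma^2J_3^2+|Y|^2\big)\lesssim(\lambda_s+\sigma)^2\varepsilon^q .
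\]
By \eqref{Eq:Holder}, $\|D^3u\|_q\lesssim(\lambda_s+\sigma)\varepsilon$. This proves \eqref{Eq:N3}.

\paragraph{Step 4: the dual exponent.}
Let $r=q'\ge2$ and $u=P_sw$ with $w$ bounded. Let $J$ be as in \eqref{Eq:DJ}, and put $\mathsf y=\|\zeta J\|_r<\infty$ and $S'=S+\|D\zeta\|_\infty$. Use the inequality in \eqref{Eq:B2} with $\omega=\zeta^{r+2}J^{r-2}$. The leading part of $D^2u[Du,D\omega]$ is now $(r-2)\omega|D^2u[Du]|^2/J^2\ge0$. Young's and H\"older's inequalities give
\[
\int\omega|D^2u|^2\lesssim\int\omega(Lu)^2+S'^2\mathsf y^r\le\mathsf y^{r-2}\big(\|Lu\|_r+S'\mathsf y\big)^2 .
\]
Next, integrating by parts,
\begin{align*}
\int\zeta^rJ^{r-2}|Du|^2&=-\int u\dv(\zeta^rJ^{r-2}Du)\\
&\lesssim\int|u|\Big(\zeta^rJ^{r-2}\big(|Lu|+|D^2u|\big)+S'(\zeta J)^{r-1}\Big)
\lesssim\|u\|_r\,\mathsf y^{r-2}\big(\|Lu\|_r+S'\mathsf y\big).
\end{align*}
Here the term with $D^2u$ was bounded by $(\int u^2(\zeta J)^{r-2})^{1/2}(\int\omega|D^2u|^2)^{1/2}$. Let $\varepsilon\to0$, solve the resulting quadratic inequality for $\mathsf y$, and let $\zeta\uparrow1$. We obtain $\|Du\|_r\lesssim(\|u\|_r\|Lu\|_r)^{1/2}+S\|u\|_r$. By \eqref{Eq:Stein},
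\[
\|DP_sw\|_{q'}\lesssim(s^{-1/2}+S)e^{-2\gamma s}\|w\|_{q'} .
\]
Since $\int w\,LP_s\psi=-\int\langle DP_sw,D\psi\rangle$, duality gives \eqref{Eq:Rev}. \qed

\subsection{Proof of Lemma~\ref{Lem:Int}: Integrated estimates}

We have $P_t\psi-\tn(\psi)=-\int_t^\infty LP_s\psi\,ds$, so \eqref{Eq:Rev} gives \eqref{Eq:I0}. For the other bounds write $LP_s\psi=P_{s/2}(LP_{s/2}\psi)$, and normalize $\|D\psi\|_q=1$. By \eqref{Eq:N2} and \eqref{Eq:Rev},
\[
\sN_2(P_t\psi)\lesssim\int_t^\infty\big(s^{-3/2}+\Lambda s^{-1/2}\big)e^{-2\gamma s}ds,
\]
which gives \eqref{Eq:I2}. By \eqref{Eq:N3}, \eqref{Eq:Rev} and Fubini's theorem,
\[
\int_h^\infty\sN_3(P_t\psi)\,dt\lesssim\int_h^\infty\big(1+\sqrt{\Lambda s}\big)\big(1+(\sqrt\Lambda+\sigma)\sqrt s\big)\big(1+S\sqrt s\big)e^{-2\gamma s}\frac{ds}s .
\]
Expand the product. The constant term contributes $O(1+\log\frac1{mh})$. Each other term contributes at most a constant times its value at $s=1/m$, which is $O(\Theta)$. \qed

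\subsection{Proof of Lemma~\ref{Lem:Local}: Local errors of MLA}

We view one step of MLA as a leapfrog step and control its energy error under the stationary law. This point of view is familiar from the Euclidean Metropolis-adjusted algorithm \citep{Neal11,WSC22}.

\paragraph{Step 1: a change of measure.}
Let $\mu$ be the law of $(y,v)$, where $y\sim\tn$ and $v\sim\N(0,H(y))$ given $y$. In this proof $\E$ is the expectation under $\mu$, and $\E_v$ is the conditional expectation given $y$. The density of $\mu$ is proportional to $e^{-U}$, where
\[
U(y,v)=f(x)+\tfrac32\log\det H(y)+\tfrac12v^\top H(y)^{-1}v .
\]
For $0\le t\le t_*:=\sqrt{2h}$ define $\Psi_t(y,v)=(y_t,v_t)$ by
\[
y_t=y+tv-\tfrac{t^2}2g_0,\qquad v_t=v-\tfrac t2(g_0+g_t),
\]
where $g_t=g(y_t)$. We also write $H_t=H(y_t)$. Then $Qu(y)=\E_vu(y_{t_*})$.

The map $\Psi_t$ is a composition of three shears, so it is a bijection that preserves Lebesgue measure. In particular, the chain rule for Lipschitz and Sobolev functions is valid along almost every trajectory. With $\xi_t=U\circ\Psi_t-U$, every nonnegative or $\mu$-integrable $\Xi$ satisfies
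\begin{equation}\label{Eq:CoM}
\E\big[e^{-\xi_t}\,\Xi\circ\Psi_t\big]=\E\,\Xi .
\end{equation}
The map $(y,v)\mapsto(y_t,-v_t)$ is a volume-preserving involution that changes the sign of $\xi_t$. Therefore
\begin{equation}\label{Eq:Flip}
\E\big[e^{-\xi_t}\mathbf 1\{\xi_t<-1\}\big]=\mu(\xi_t>1).
\end{equation}

\paragraph{Step 2: most trajectories have a small energy error.}
Let $r=\sqrt{d\ell}$, so that $t_*\sqrt\Lambda\,r\lesssim\delta$. A log-concave density is bounded, so we may normalize $\inf f=0$. The inequality $f(\frac{x+x'}2)\le\frac12(f(x)+f(x'))$, with $f(x')\to0$, gives $\int e^{-f/2}dx\le2^d\int e^{-f}dx$. Hence $\mu(f>4r^2)\le2^de^{-2d\ell}\le e^{-\ell}$. Gaussian concentration gives $\mu(|v|_y>3r)\le e^{-\ell}$.

Consider the set $\Omega=\{f\le4r^2,\ |v|_y\le4r\}$. Move from $x$ by local length $\Lambda^{-1/2}\le1/S$ in the direction of steepest descent. By self-concordance and {\bf (B2)}, $0\le f(x)-\Lambda^{-1/2}|g_0|+2$. So on $\Omega$ we have $|g_0|\lesssim\sqrt\Lambda r^2$, then $|\dot y_t|_y=|v-tg_0|_y\lesssim r$, and then $S|y_t-y|_y\lesssim\delta$. Thus all local norms along the trajectory are comparable. Write $\dot y_t=v_t+e_t$, where $e_t=\frac t2(g_t-g_0)$. By {\bf (B2)}, on $\Omega$,
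\begin{equation}\label{Eq:Crude}
|g_t-g_0|\lesssim\Lambda t_*r\lesssim\sqrt\Lambda\,\delta,\qquad |e_t|\lesssim\delta^2/r,\qquad |v_t|\lesssim r .
\end{equation}

In a normal frame, $\partial_{y_k}U=g_k+\frac32T_{kii}-\frac12T_{kij}v_iv_j$. Along these trajectories this vector has norm $O(\sqrt\Lambda r^2)$. Put $\mathcal T(y,v)=T[v,v,v]-3T_{kii}v_k$. Since $\dot v_t=-g_t+\frac12(g_t-g_0-tF\dot y_t)$, the terms $\langle g_t,v_t\rangle$ cancel in $\dot\xi_t$, and
\[
\dot\xi_t=-\tfrac12\mathcal T\circ\Psi_t+D_yU[e_t]+\tfrac12\langle v_t,\ g_t-g_0-tF\dot y_t\rangle .
\]
By \eqref{Eq:Crude}, the last two terms contribute $O(\delta^2)$ over $[0,t_*]$. Also $\dot H_t=T[v_t+e_t]$ and $t_*\sigma\lesssim\delta$. With $\Xi=|\mathcal T|+|T[v]|$, we get on $\Omega$
\begin{equation}\label{Eq:Boot}
|\xi_t|+|H_t-H_0|_y\lesssim\delta^2+\int_0^t\Xi\circ\Psi_\tau\,d\tau .
\end{equation}

Given $y$, the variable $\mathcal T$ is a Gaussian chaos of degree three with variance $6|T|^2$, and $\E_v|T[v]|^2=|T|^2$. Hypercontractivity gives $(\E\,\Xi^\ell)^{1/\ell}\lesssim\ell^{3/2}\sqrt K$. By \eqref{Eq:CoM} and Minkowski's inequality, the variable
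\[
\mathcal I=\int_0^{t_*}\mathbf 1\{\xi_\tau\le1\}\,\Xi\circ\Psi_\tau\,d\tau
\]
satisfies $(\E\,\mathcal I^\ell)^{1/\ell}\lesssim t_*\ell^{3/2}\sqrt K\lesssim\delta$. So $\mathcal I\le C\delta$ outside a set of measure $e^{-\ell}$. On $\Omega\cap\{\mathcal I\le C\delta\}$, \eqref{Eq:Boot} gives $|\xi_t|\lesssim\delta$ up to the first time $\xi_t$ reaches $1$. As $\delta$ is small, this time does not occur. Hence, almost everywhere on that set,
\[
\Phi:=\max_{t\le t_*}\big(|\xi_t|+|H_t-H_0|_y\big)\le C_3\delta
\]
for an absolute constant $C_3$.

\paragraph{Step 3: a Lipschitz cutoff.}
For fixed $y$, on $\Omega$, the maps $v\mapsto y_t$ and $v\mapsto v_t$ have Lipschitz constants $t$ and $O(1)$ in the norm $|\cdot|_y$. In the region they reach, $U$ is $O(\sqrt\Lambda r^2)$-Lipschitz in position and $O(r)$-Lipschitz in velocity, and $H$ is $O(\sigma)$-Lipschitz. So $\Phi$ is $O(r)$-Lipschitz in $v$ on $\Omega$. With $\varsigma(z)=\min\{1,(1-z)_+\}$, define
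\[
\chi_0=\mathbf 1\{f\le4r^2\}\;\varsigma\Big(\frac{|v|_y}r-3\Big)\,\varsigma\Big(\frac\Phi{C_3\delta}-1\Big),\qquad
\chi=\chi_0\,\mathbf 1\big\{\mu(\chi_0<1\mid y)\le e^{-\ell/2}\big\}.
\]
Step~2 gives $\mu(\chi_0<1)\le3e^{-\ell}$. Using Markov's inequality, we conclude that
\begin{equation}\label{Eq:Chi}
\mu(\chi<1)\le6e^{-\ell/2},\qquad \mu(D_v\chi\ne0\mid y)\le e^{-\ell/2},\qquad |D_v\chi|\lesssim r/\delta\le(mh)^{-1/2}.
\end{equation}
On $\{\chi>0\}$ we have \eqref{Eq:Crude} and $\Phi\le2C_3\delta\le1$. So \eqref{Eq:CoM} gives, for every $\Xi\ge0$,
\begin{equation}\label{Eq:Dom}
\E\big[\mathbf 1\{\chi>0\}\,\Xi\circ\Psi_t\big]\le e\,\E\,\Xi .
\end{equation}

\paragraph{Step 4: an error formula.}
Let $s=h-t^2/2$ and $u^s=P_su$. For a function $w$ put
\[
X_t(w)=(H_0-H_t)_{ij}\,w_{ij}(y_t)-(g_0-g_t)_i\,w_i(y_t).
\]
For $t<t_*$, the chain rule and Gaussian integration by parts in $v$ give
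\[
\frac d{dt}\E_v\big[\chi\,u^s(y_t)\big]=t\,\E_v\big[\chi X_t(u^s)\big]+\E_v\big[Du^s(y_t)[H_0D_v\chi]\big].
\]
By the conditional H\"older inequality, \eqref{Eq:Chi} and \eqref{Eq:Dom}, the last term has $L^q(\tn)$ norm
\[
\lesssim\eta\|Du^s\|_q\lesssim\eta s^{-1/2}\|u\|_\infty ,
\]
and $\int_0^{t_*}s^{-1/2}dt$ is an absolute constant. The function $\E_v[\chi u^s(y_t)]$ equals $\E_v[\chi]P_hu$ at $t=0$. As $t\to t_*$ it converges in $L^q(\tn)$ to $\E_v[\chi u(y_{t_*})]$, by \eqref{Eq:Dom} and the continuity of $u$. By \eqref{Eq:Chi}, replacing $\chi$ by $1$ in these endpoint values costs $O(\eta\|u\|_\infty)$ in $L^q(\tn)$. Therefore, with $t(s)=\sqrt{2(h-s)}$,
\begin{equation}\label{Eq:Formula}
\Big\|\Delta u-\int_0^h\E_v\big[\chi X_{t(s)}(u^s)\big]\,ds\Big\|_q\lesssim\eta\|u\|_\infty .
\end{equation}
On $\{\chi>0\}$ we have $|X_t(w)|\lesssim\delta\,(|D^2w|+\sqrt\Lambda|Dw|)(y_t)$. Together with \eqref{Eq:Dom}, this proves \eqref{Eq:L1}.

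\paragraph{Step 5: the cancellation.}
Fix $s$, let $w=u^s$, and let $G$ be given by \eqref{Eq:G} with $w$ in place of $u$. Then $\|G\|_q\le\sN_3(w)$. We have $X_0(w)=0$ and
\[
\frac d{d\tau}X_\tau(w)=G(y_\tau)[\dot y_\tau]+(H_0-H_\tau)_{ij}\,D w_{ij}[\dot y_\tau]-(g_0-g_\tau)_i\,Dw_i[\dot y_\tau].
\]
Any tensor field $Y(y)$ satisfies $\E_v|Y[v]|^2=|Y|^2$. Since $q\le2$, \eqref{Eq:Dom} gives
\[
\|\chi\,Y(y_\tau)[v_\tau]\|_{L^q(\mu)}\lesssim\|Y\|_q .
\]
Apply this to $Y=G$, $D^3w$ and $D^2w$, and use $\dot y_\tau=v_\tau+e_\tau$ with \eqref{Eq:Crude}. Writing $\mathcal G_\tau=G(y_\tau)[v_\tau]$, we obtain
\begin{equation}\label{Eq:Split}
\|\chi\,\mathcal G_\tau\|_{L^q(\mu)}\lesssim\sN_3(w),\qquad
\Big\|\chi\Big(\frac d{d\tau}X_\tau(w)-\mathcal G_\tau\Big)\Big\|_{L^q(\mu)}\lesssim\delta\,\sN_3(w).
\end{equation}
Integrating over $\tau\le t(s)\le\sqrt{2h}$ and using \eqref{Eq:Formula} proves \eqref{Eq:L2}.

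For \eqref{Eq:L3} it remains to show that $|\E[\chi\mathcal G_\tau]|\lesssim\delta\,\sN_3(w)$. The function $G(y)[v]$ is odd in $v$, so \eqref{Eq:CoM} gives $\E[e^{-\xi_\tau}\mathcal G_\tau]=0$. Thus
\[
\E[\chi\mathcal G_\tau]=\E\big[\chi(1-e^{-\xi_\tau})\mathcal G_\tau\big]-\E\big[(1-\chi)e^{-\xi_\tau}\mathcal G_\tau\big].
\]
The first term is $O(\delta\sN_3(w))$ by \eqref{Eq:Split}, because $|\xi_\tau|\lesssim\delta$ on $\{\chi>0\}$. For the second, \eqref{Eq:Flip} and \eqref{Eq:Chi} give
\[
\E\big[\mathbf 1\{\chi<1\}e^{-\xi_\tau}\big]\le e\,\mu(\chi<1)+\mu(\xi_\tau>1)\lesssim e^{-\ell/2}.
\]
By H\"older's inequality for the probability measure $e^{-\xi_\tau}\mu$, and by \eqref{Eq:CoM}, the second term is $O(e^{-\ell/(2q')}\|G\|_q)$. Finally $e^{-\ell/(2q')}=\eta\sqrt{mh}\le\delta$. This proves \eqref{Eq:L3}.

\paragraph{Step 6: the gradient bound.}
The Gaussian family $\N(y-hg(y),2hH(y))$ has locally Lipschitz parameters. Its Fisher information in a direction $v$ with $|v|=1$ is
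\[
\frac{|(I-hF)v|^2}{2h}+\frac{|T[v]|^2}2\lesssim\frac1h .
\]
By Cauchy--Schwarz, $|DQw|\lesssim h^{-1/2}\|w\|_\infty$. The spectral theorem gives $\|DP_hw\|_2\le h^{-1/2}\|w\|_2$, and $P_hw$ is locally Lipschitz by Section~\ref{Sec:Tools}. \qed

\section{Examples}\label{App:Ex}

\paragraph{The range of $p$ is sharp.}
Let $d=1$ and $f=\phi=-\alpha^{-1}\log\cos(\sqrt\alpha\,x)$ on $|x|<\pi/(2\sqrt\alpha)$. Then $g(y)=y$ and $A(y)=\sqrt{1+\alpha y^2}$, so {\bf (A1)}--{\bf (A3)} hold with $m=M=1$. The dual target has density proportional to $(1+\alpha y^2)^{-1-1/(2\alpha)}$. Its $p$-th moment is finite exactly when $p<1+1/\alpha$. From a compactly supported start, every iterate has all moments. Hence $W_{p,\phi}(\rho_k,\nu)=\infty$ for all $k$ and $h$ when $p\ge1+m/\alpha$.

\paragraph{The order of the bias is sharp.}
Let $f=\phi=\|x\|^2/2$, $\rho_0=\nu$ and $h\le1$. Then $\rho_k=\N(0,s_kI)$ with $s_k=1+\frac h{2-h}(1-(1-h)^{2k})$. Once $hk\ge1$, the distance $W_{2,\phi}(\rho_k,\nu)=\sqrt d(\sqrt{s_k}-1)$ is at least a constant times $\sqrt d\,h$. The same holds for $\mathcal W_2^R$ when $R$ is large.

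\paragraph{Large $\alpha$ in the distance $W_{2,\phi}$.}
Let $f=\phi$ be the separable function with $A(y)=\mathrm{diag}(2+\sin(\sqrt\alpha\,y_i))$. Then {\bf (A1)}--{\bf (A3)} hold with $m=M=1$, and $\alpha$ is arbitrary. All moments of $\tn$ are finite, $\sa\le3$, and we may take $S=\sigma=2\sqrt\alpha$ and $K=4\alpha d$. For every fixed $\alpha$, Corollary~\ref{Cor:Mix} gives a warm-start mixing time of $\tilde O(d+\sqrt d/\epsilon)$ in $W_{2,\phi}$.

\paragraph{Log-barrier on a polytope.}
Let $\X=\{x:a_i^\top x>b_i,\ i\le n\}$ be nonempty and bounded, and let $\phi=-\sum_i\log(a_i^\top x-b_i)$. In a normal frame, the matrix $B$ with rows $a_i^\top/(a_i^\top x-b_i)$ satisfies $B^\top B=I$, and $T[v]=-2B^\top\mathrm{diag}(Bv)B$. So $|T[v]|\le2|v|$, as observed by \citet{LLV20}, and {\bf (B1)} holds with $S=\sigma=2$ and $K=4d$.

Take a Dirichlet-type target $\nu\propto\prod_i(a_i^\top x-b_i)^{c_i}$ with $1\le c_i\le M$. Then {\bf (B2)} holds, and {\bf (B3)} holds with $m=1$ by the Brascamp--Lieb inequality. Corollary~\ref{Cor:Mix} gives a warm-start mixing time of $\tilde O(M^2(d+\sqrt d/\epsilon))$ in $\mathcal W_p^R$. This bound depends neither on the number of facets nor on the angles between them.

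\end{document}
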